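\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}

\title[Activation functions for networks with fixed weights]{Characterization of universal activation functions for two hidden layer networks with fixed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the two hidden layer feedforward neural network (TLFN) model of Guliyev and Ismailov, in which each unit of the second layer sees each input variable through a single neuron of weight $1$. We prove that, with an unrestricted number of units, this model approximates all continuous functions on all boxes if and only if its activation function is neither a polynomial nor periodic. The activation function may be any continuous function that is uniformly continuous, locally of bounded variation, or unbounded. The proof rests on a theorem of harmonic analysis: the translates of the powers of such a function span a dense subspace of $C(\R)$ unless the function is periodic.
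\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

One of the first questions about a neural network model is which activation functions allow it to approximate every continuous function. For the single hidden layer feedforward neural network (SLFN) model
\begin{equation} \label{eq:single}
  \sum_{i=1}^{k} c_i \sigma(\mathbf{w}^{i} \cdot \mathbf{x} - \theta_i), \qquad \mathbf{x} = (x_1, \ldots, x_d) \in \R^d,
\end{equation}
the answer is classical. Cybenko~\cite{C89} treated continuous \emph{sigmoidal} functions, that is, those with limits $0$ at $-\infty$ and $1$ at $+\infty$. Leshno, Lin, Pinkus and Schocken~\cite{LLPS93} proved that for a continuous $\sigma$ the functions~\eqref{eq:single} are dense in $C(\R^d)$ if and only if $\sigma$ is not a polynomial. Here and below $C(\R^d)$ carries the topology of uniform convergence on compact sets. The history of the subject can be found in Pinkus~\cite{P99}.

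The situation changes when the weights are fixed. If $d = 1$ and all weights equal $1$, then~\eqref{eq:single} is a combination of translates of $\sigma$. These combinations fail to be dense exactly when $\mu * \sigma = 0$ for some nonzero measure $\mu$ with compact support. Such functions $\sigma$ are called \emph{mean-periodic}, and their theory is due to Schwartz~\cite{S47}. They form a large class, which contains $e^t$, $t + \sin t$ and all finite sums of continuous periodic functions. If $d > 1$, then no finite set of weights gives density, whatever $\sigma$ is (see~\cite{LP93, GI18a}). Williams et al.~\cite{W25} obtained approximation by training only thresholds, but they use a growing number of random weights.

A second hidden layer removes this obstacle. Following Maiorov and Pinkus~\cite{MP99}, Guliyev and Ismailov~\cite{GI18b} studied the two hidden layer feedforward neural network (TLFN) model
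\begin{equation} \label{eq:model}
  \sum_{p=1}^{m} e_p \sigma \left( \sum_{q=1}^{d} c_{pq} \sigma(\mathbf{w}^{q} \cdot \mathbf{x} - \theta_{pq}) - \zeta_p \right),
\end{equation}
where $\mathbf{w}^{q}$ is the $q$-th unit coordinate vector. Thus each of the $m$ units of the second layer has its own first layer, with one neuron for each variable. For a given box they constructed a smooth sigmoidal $\sigma$ for which $m = 2d+2$ suffices for every continuous function and every accuracy. The graph of their $\sigma$ encodes all monic polynomials with rational coefficients. Later work on networks of fixed size, by Yarotsky~\cite{Y21}, Zhang, Shen and Yang~\cite{ZSY22}, and Cheng, Wang and Wang~\cite{CWW26}, simplified the activation function or reduced the number of neurons. These papers also use specially chosen activation functions, and their weights vary.

Each of the results above lacks at least one of the following features.
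\begin{enumerate}
  \item the input weights come from a finite set fixed in advance;
  \item functions of several variables are approximated;
  \item the condition on the activation function is necessary and sufficient.
\end{enumerate}
It is therefore natural to ask for which $\sigma$ the networks~\eqref{eq:model}, with $m$ unrestricted, are dense. To our knowledge this question has not been considered. Polynomials and periodic functions obviously fail. We prove that, under a mild regularity assumption, nothing else does.

The Stone--Weierstrass theorem does not apply here, because no unit of~\eqref{eq:model} sees two translates of $\sigma$ in the same variable. In fact, the networks may separate points without being dense (see Remarks~\ref{rem:jump} and~\ref{rem:box}). What has to be shown is that a function whose powers all satisfy one convolution equation is periodic. The closest results known to us are those of Leptin and M\"uller~\cite{LM91} and Kolountzakis and Lagarias~\cite{KL96} on tilings of the line by a compactly supported function, and of Kari and Szabados~\cite{KS20} on finitely valued arrays. They concern discrete objects, and their conclusion is a decomposition into several periodic parts.

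\section{The main result} \label{sec:result}

We call a continuous function $\sigma \colon \R \to \R$ \emph{admissible} if it has at least one of the following properties: it is uniformly continuous, it has bounded variation on every compact interval, or it is unbounded. All locally Lipschitz functions and all continuous sigmoidal functions are admissible.

\begin{theorem} \label{thm:main}
Let $d \ge 1$ and let $\sigma$ be admissible. The following statements are equivalent.
\begin{enumerate}
  \item[(a)] For every box $[a,b]^d$, every $f \in C([a,b]^d)$ and every $\varepsilon > 0$ there are $m$ and real numbers $e_p$, $c_{pq}$, $\theta_{pq}$, $\zeta_p$ such that
  \begin{equation*}
    \left| f(\mathbf{x}) - \sum_{p=1}^{m} e_p \sigma \left( \sum_{q=1}^{d} c_{pq} \sigma(x_q - \theta_{pq}) - \zeta_p \right) \right| < \varepsilon, \qquad \mathbf{x} \in [a,b]^d.
  \end{equation*}
  \item[(b)] The function $\sigma$ is neither a polynomial nor periodic.
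\end{enumerate}
Moreover, if $\sigma$ is any continuous function that is not mean-periodic, then \textup{(a)} holds with all $c_{pq} = 1$.
\end{theorem}

We deduce this from the following univariate result.

\begin{theorem} \label{thm:powers}
If $\sigma$ is admissible and not periodic, then the functions $\sigma(t - \theta)^k$, $\theta \in \R$, $k = 0, 1, 2, \ldots$, span a dense subspace of $C(\R)$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:powers}]
Step~1 reduces the first theorem to the second. Steps~2--4 show that if density fails, then all functions of $\sigma$ have few frequencies, and that a weak form of periodicity then implies periodicity. Steps~5--6 treat uniformly continuous functions, and Steps~7--8 treat functions of locally bounded variation. We write $\Delta_T u(t) = u(t+T) - u(t)$ and $\widehat{\varphi}(\xi) = \int \varphi(x) e^{-i \xi \cdot x}\,dx$, and denote by $|E|$ the Lebesgue measure of a set $E$.

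\medskip
1. We first derive Theorem~\ref{thm:main} from Theorem~\ref{thm:powers}. If $\sigma$ is a polynomial of degree $n$, then every network~\eqref{eq:model} is a polynomial of degree at most $n^2$. If $\sigma$ has period $T$, then every network has period $T$ in $x_1$. Hence (a) implies (b).

Assume (b), and let $\mathcal{N}$ be the closure in $C(\R^d)$ of the linear space of all networks. By the theorem of~\cite{LLPS93}, every monomial in $\mathbf{y} \in \R^d$ is a limit of linear combinations of the functions $\sigma(\mathbf{c} \cdot \mathbf{y} - \zeta)$. Substituting $y_q = \sigma(x_q - \theta_q)$, we find that $\mathcal{N}$ contains all products $\prod_{q} \sigma(x_q - \theta_q)^{k_q}$. By Theorem~\ref{thm:powers} it then contains all products $f_1(x_1) \cdots f_d(x_d)$ of continuous functions. This gives (a).

Now let $\sigma$ not be mean-periodic, and let $\mathcal{N}_1$ be the closure of the networks with all $c_{pq} = 1$. The function $t^d$ is a limit of combinations of translates of $\sigma$. Hence $\mathcal{N}_1$ contains
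\begin{equation*}
  \sum_{\mathbf{s} \in \{0,1\}^d} (-1)^{d - s_1 - \ldots - s_d} \left( \sum_{q=1}^{d} \sigma(x_q - \theta_q + s_q) \right)^{d} = d! \prod_{q=1}^{d} \Delta_1 \sigma(x_q - \theta_q).
\end{equation*}
The function $\Delta_1 \sigma$ is not mean-periodic, since otherwise $\sigma$ would be. So its translates span a dense subspace of $C(\R)$, and $\mathcal{N}_1 = C(\R^d)$.

\medskip
2. We turn to Theorem~\ref{thm:powers}. Suppose that the span in question is not dense. We must prove that $\sigma$ is periodic, and we may assume that it is not constant. By the Hahn--Banach theorem there is a nonzero real measure $\mu$ with compact support such that $\mu * \sigma^k = 0$ for all $k \ge 0$. By the Weierstrass theorem,
\begin{equation} \label{eq:mu}
  \mu * g(\sigma) = 0 \qquad \text{for every } g \in C(\R).
\end{equation}
After smoothing and translating $\mu$, we may assume that it is a $C^\infty$ function and that the convex hull of its support is $[0, L]$. Put $M := L + 1$.

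We shall use the following uniqueness property.
\begin{itemize}
  \item[(U)] If $u$ is locally integrable, $\mu * u = 0$, and $u = 0$ a.e.\ on an interval of length $M$, then $u = 0$ a.e.
\end{itemize}
Indeed, let $u_-$ and $u_+$ be the parts of $u$ to the left and to the right of this interval. The functions $\mu * u_-$ and $\mu * u_+$ have disjoint supports, so both vanish. Titchmarsh's convolution theorem gives $u_- = u_+ = 0$.

Apply (U) to $g(\sigma)$, where $g$ is the distance to the set $\sigma([0, M])$. It follows that $\sigma(\R) = \sigma([0,M])$. Thus $\sigma$ is bounded, and its range is an interval $[\alpha, \beta]$ with $\alpha < \beta$.

Let $\Lambda$ be the set of real zeros of $\widehat{\mu}$. Since $\widehat{\mu}$ is a nonzero entire function of exponential type, Jensen's formula gives
\begin{equation} \label{eq:count}
  \#(\Lambda \cap [-R, R]) \le C_0 R, \qquad R \ge 1.
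\end{equation}
If $u$ is bounded and $\mu * u = 0$, then the distribution $\widehat{u}$ is supported in $\Lambda$. Boundedness of $u$ excludes derivatives of point masses and bounds the masses. Therefore
\begin{equation} \label{eq:series}
  u(t) = \sum_{\xi \in \Lambda} a_\xi(u) e^{i \xi t}, \qquad |a_\xi(u)| \le \|u\|_\infty,
\end{equation}
in the sense of tempered distributions. We call $\xi$ a \emph{frequency} of $u$ if $a_\xi(u) \ne 0$.

Fix a Schwartz function $F \ge 0$ with $\int F = 1$ and $\widehat{F}$ compactly supported, and put $F_R(t) := R F(Rt)$. Then $u * F_R$ is a trigonometric polynomial whose frequencies are among those of $u$. If $u$ is uniformly continuous, then $u * F_R \to u$ uniformly on $\R$ as $R \to \infty$.

\medskip
3. In this step we prove an estimate that will be used twice. Let $n \in \{1, 2\}$. We call a distribution $v = \sum_{\xi \in Z} a_\xi e^{i \xi \cdot x}$ on $\R^n$ \emph{sparse} if the coefficients $a_\xi$ are bounded and $\#\{\xi \in Z : |\xi| \le R\} = O(R)$.

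Let $K$ be a compact subset of a bounded open set $U \subset \R^n$. There are a constant $A$ and functions $\chi_N \in C_c^\infty(U)$, $N = 1, 2, \ldots$, equal to $1$ near $K$, such that
\begin{equation*}
  0 \le \chi_N \le 1, \qquad |\partial^\gamma \chi_N| \le (AN)^{|\gamma|} \quad \text{for } |\gamma| \le N.
\end{equation*}
These are the Ehrenpreis cutoff functions (see~\cite[Theorem 1.4.2]{H90}). Put
\begin{equation*}
  B := 2e^3(A+1), \qquad R := BN, \qquad \varphi(x) := \chi_N(x) e^{N \ell \cdot x},
\end{equation*}
where $\ell \in \R^n$ satisfies
\begin{equation} \label{eq:ell}
  |\ell| \le 1, \qquad |\ell \cdot x| \le 1 \quad \text{for } x \in U.
\end{equation}
For a polynomial $P$, let $\|P\|$ be the sum of the moduli of its coefficients. We claim that if $v$ is sparse and $N$ is sufficiently large, then
\begin{equation} \label{eq:estimate}
  \Bigl| \bigl\langle v, P(i\partial / R) \varphi \bigr\rangle - \sum_{\xi \in Z,\ |\xi| \le R} a_\xi P(\xi / R) \widehat{\varphi}(-\xi) \Bigr| \le e^{-N}
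\end{equation}
for all such $\ell$ and all $P$ with $\|P\| \le 1$ and $\deg P \le N - 2$.

Indeed, the first term in~\eqref{eq:estimate} equals the same sum taken over all of $Z$. By the Leibniz rule, $|\partial_j^N \varphi| \le e^N ((A+1)N)^N$. Since $|\xi_j| \ge |\xi|/2$ for some $j$, integration by parts gives
\begin{equation*}
  |\widehat{\varphi}(-\xi)| \le |U|\, e^{-2N} (R/|\xi|)^N.
\end{equation*}
For $|\xi| > R$ we also have $|P(\xi/R)| \le (|\xi|/R)^{N-2}$. So the left-hand side of~\eqref{eq:estimate} is at most a constant times
\begin{equation*}
  e^{-2N} \sum_{\xi \in Z,\ |\xi| > R} (R/|\xi|)^2 = O(N e^{-2N}),
\end{equation*}
which proves the claim. Note that $B$ depends only on $K$ and $U$.

\medskip
4. Next we show that $\sigma$ is periodic if there are $T > 0$, nonempty open intervals $I_-$, $I_+$ and numbers $y_- < y_+$ such that
\begin{equation} \label{eq:gaps}
  \sigma \le y_- \ \text{ on } I_- + T\Z, \qquad \sigma \ge y_+ \ \text{ on } I_+ + T\Z.
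\end{equation}
We use the well-known principle that a function with a gap has many frequencies (compare~\cite[Section 4]{LO15}).

We may assume that $I_-$ and $I_+$ have the same length. Let $\mathcal{G}$ be the set of continuous functions that vanish on $(-\infty, y_-]$ or on $[y_+, +\infty)$. For $|\omega| = 1$ put $\Lambda_\omega := \{\xi \in \Lambda : e^{i \xi T} = \omega\}$. Call $\omega$ \emph{active} if $\Lambda_\omega$ contains a frequency of $g(\sigma)$ for some $g \in \mathcal{G}$. We claim that only finitely many $\omega$ are active.

Let $\xi_0 \in \Lambda_\omega$ be a frequency of $u = g(\sigma)$, $g \in \mathcal{G}$. The function $u$ vanishes on $I + T\Z$, where $I$ is $I_-$ or $I_+$. Hence for $\psi \in C_c^\infty(I)$,
\begin{equation*}
  \sum_{\xi \in \Lambda} a_\xi(u) \widehat{\psi}(-\xi) e^{i \xi j T} = 0, \qquad j \in \Z.
\end{equation*}
This series converges absolutely. Multiplying by $\omega^{-j}$ and averaging over $j$, we see that the sparse distribution
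\begin{equation*}
  v := \sum_{\xi \in \Lambda_\omega} a_\xi(u) e^{i (\xi - \xi_0) t}
\end{equation*}
vanishes on $I$. Apply Step~3 with $U = I$, with $K$ the closed middle half of $I$, and with $\ell = 0$. Let $\eta_1, \ldots, \eta_D$ be the nonzero points of $\Lambda_\omega - \xi_0$ in $[-R, R]$, ordered by modulus, and put
\begin{equation*}
  P(z) := \prod_{j=1}^{D} \frac{z - \eta_j / R}{2}.
\end{equation*}
Then $\|P\| \le 1$. The $\eta_j$ are distinct multiples of $2\pi/T$, so $|\eta_j| \ge \pi j / T$ and
\begin{equation*}
  |P(0)| \ge D! \left( \frac{\pi}{2TR} \right)^{D} \ge \left( \frac{\pi}{2eTB} \cdot \frac{D}{N} \right)^{D}.
\end{equation*}
There is $\delta_0 \in (0, 1/2)$, depending only on $T$ and $B$, such that the last expression is at least $e^{-N/2}$ whenever $D \le \delta_0 N$. In that case~\eqref{eq:estimate} gives $|a_{\xi_0}(u)|\,|K|\,e^{-N/2} \le e^{-N}$, which is false for large $N$. Thus, for each active $\omega$ and all large $N$, the set $\Lambda_\omega$ has more than $\delta_0 N$ points in $[-2R, 2R]$. The sets $\Lambda_\omega$ are disjoint, so by~\eqref{eq:count} at most $2 C_0 B / \delta_0$ values of $\omega$ are active.

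Let $\sum_{j=0}^{r} b_j z^j$ be the product of $z - \omega$ over the active $\omega$. Then $b_0 b_r \ne 0$, and by~\eqref{eq:series},
\begin{equation*}
  \sum_{j=0}^{r} b_j\, g(\sigma(t + jT)) = 0, \qquad t \in \R,
\end{equation*}
for $g \in \mathcal{G}$. Every continuous function is a sum of two elements of $\mathcal{G}$. Therefore $\sum_j b_j \delta_{\sigma(t + jT)} = 0$ for all $t$, where $\delta_y$ is the unit mass at $y$.

This identity shows that any $r$ consecutive terms of the sequence $(\sigma(t + jT))_{j \in \Z}$ determine the next term and the preceding term, and that both occur among these $r$ terms. So the sequence takes at most $r$ values and has a period not exceeding $r^r$. Consequently $\sigma$ has period $(r^r)!\,T$.

\medskip
5. We now prove a geometric property of sparse functions of two variables. \emph{Let $u \ge 0$ be bounded, continuous and sparse on $\R^2$. If $\supp u$ is disjoint from two closed sides of a triangle $K$, then $u = 0$ on $K$.} The argument is modeled on Holmgren's uniqueness theorem. An auxiliary polynomial, found by counting dimensions, takes the place of the differential equation.

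Suppose that $u$ is positive at an interior point of $K$. Affine changes of variables preserve sparseness, so we may assume that this point is the origin and that the third side lies on the line $x_2 = -1$. If $U$ is a sufficiently small neighborhood of $K$, then the set
\begin{equation*}
  X := \supp u \cap (U \setminus K)
\end{equation*}
lies in the half-plane $x_2 < -1/2$. Take a small $\lambda > 0$, and then a sufficiently small closed square $\Omega$ centered at $(0, \lambda)$. Every $\ell \in \Omega$ then satisfies~\eqref{eq:ell} and
\begin{equation*}
  \ell \cdot x \le -\delta \quad \text{for } x \in X, \qquad \text{where } \delta := \lambda/4.
\end{equation*}

The function $u$ has $O(N)$ frequencies $\xi$ with $|\xi| \le R$, while the polynomials of degree at most $D$ in two variables form a space of dimension $(D+1)(D+2)/2$. Hence there is a polynomial $P$ with $\|P\| = 1$ and degree $D = O(\sqrt{N})$ that vanishes at all the corresponding points $\xi/R$. There is also $\ell \in \Omega$ such that
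\begin{equation*}
  |P(i\ell/B)| \ge c_1^{D},
\end{equation*}
where $c_1 > 0$ depends only on $\Omega$ and $B$. This follows from Bernstein's bound for the growth of a polynomial off an interval, applied in each variable, and Cauchy's inequalities.

By the Leibniz rule,
\begin{equation*}
  P(i\partial/R) \varphi = e^{N \ell \cdot x} \bigl( P(i\ell/B) \chi_N + \rho_N \bigr),
\end{equation*}
where $\rho_N$ collects the terms in which $\chi_N$ is differentiated. The function $\rho_N$ vanishes outside $U \setminus K$, and $|\rho_N| \le 1$ because $(A+1)N \le R$. The sum in~\eqref{eq:estimate} is zero by the choice of $P$. Therefore
\begin{equation*}
  c_1^{D} \int u\, \chi_N\, e^{N \ell \cdot x}\,dx \le e^{-N} + \|u\|_\infty |U|\, e^{-\delta N}.
\end{equation*}
On the other hand, $u \ge 0$ and $u(0) > 0$. Integrating over a small disc about the origin, we see that the integral is at least $c_2 e^{-\delta N/2}$, with $c_2 > 0$ independent of $N$ and $\ell$. Since $D = O(\sqrt{N})$, we have a contradiction for large $N$.

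\medskip
6. In this step we assume that $\sigma$ is uniformly continuous, and prove that it is periodic. By Step~2, every $g(\sigma)$ is a uniform limit of trigonometric polynomials. Suppose that $\sigma$ has two frequencies $\xi_1$, $\xi_2$ that are linearly independent over $\mathbb{Q}$. Choose a $\mathbb{Q}$-linear map $\phi \colon \R \to \R$ with $\phi(\xi_1) = 0$ and $\phi(\xi_2) = 1$. To a trigonometric polynomial $p(t) = \sum c_\xi e^{i \xi t}$ assign the function
\begin{equation*}
  p^{\#}(x_1, x_2) := \sum c_\xi e^{i (\xi x_1 + \phi(\xi) x_2)}.
\end{equation*}
This assignment preserves sums, products and complex conjugation. For fixed $x$, the numbers $\xi x_1 + \phi(\xi) x_2$ satisfy every integer linear relation satisfied by the numbers $\xi$. So Kronecker's approximation theorem gives $\|p^{\#}\|_\infty \le \|p\|_\infty$, and the assignment extends to uniform limits.

The function $S := \sigma^{\#}$ is real, bounded and continuous, and $S(t, 0) = \sigma(t)$. By the Weierstrass theorem, $g(S) = (g(\sigma))^{\#}$ for every continuous $g$. Passing to the limit in $(g(\sigma) * F_R)^{\#}$, we obtain
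\begin{equation} \label{eq:lift}
  g(S) = \sum_{\xi \in \Lambda} a_\xi(g(\sigma))\, e^{i (\xi x_1 + \phi(\xi) x_2)}.
\end{equation}
By~\eqref{eq:count}, all the functions $g(S)$ are sparse.

Given a triangle, let $g$ be the distance to a small neighborhood of the set of values of $S$ on two of its sides. Step~5 applies to $g(S)$. Shrinking the neighborhood, we find that every value of $S$ on the third side is taken on one of the other two. For degenerate triangles this is trivial. By induction,
\begin{equation} \label{eq:path}
  S([x, y]) \subset S(\Gamma) \quad \text{for every polygonal path $\Gamma$ from $x$ to $y$}.
\end{equation}

Let $\inf S < c < \sup S$, and let $G$ be a component of the open set $\{S < c\}$. By~\eqref{eq:path}, $G$ is convex. Its boundary is nonempty, and $S = c$ there. Applying~\eqref{eq:path} to fine polygons inscribed in an arc of $\partial G$, we see that $S = c$ on the chord of this arc. So the chord lies in $\partial G$. Thus $\partial G$ is locally straight, and $G$ is a strip or a half-plane.

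Boundary lines obtained from different values of $c$ cannot meet. Hence all these lines have a common direction $\mathbf{v} \ne 0$. Every set $\{S < c\}$ is then invariant under translations along $\mathbf{v}$, and so is $S$. By~\eqref{eq:lift}, $\mathbf{v}$ is orthogonal to both $(\xi_1, 0)$ and $(\xi_2, 1)$, which is impossible.

We conclude that all nonzero frequencies of $\sigma$ are rational multiples of each other. So every $\sigma * F_R$ is periodic. Put $\eta := (\beta - \alpha)/9$, choose $R$ with $\|\sigma - \sigma * F_R\|_\infty < \eta$, and let $T$ be a period of $\sigma * F_R$. Take intervals $I_-$ and $I_+$ on which $\sigma < \alpha + \eta$ and $\sigma > \beta - \eta$, respectively. Then~\eqref{eq:gaps} holds with $y_- = \alpha + 3\eta$ and $y_+ = \beta - 3\eta$. By Step~4, $\sigma$ is periodic.

\medskip
7. It remains to consider $\sigma$ of locally bounded variation. For $c \in (\alpha, \beta)$ let $u_c$ be the indicator function of $\{\sigma > c\}$. By~\eqref{eq:mu} and bounded convergence, $\mu * u_c = 0$. By Banach's indicatrix theorem, the set $\sigma^{-1}(c)$ is locally finite for almost every $c$. We show that for each such $c$ there are nonzero numbers $T_1, \ldots, T_n$ with
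\begin{equation} \label{eq:differences}
  \Delta_{T_1} \cdots \Delta_{T_n} u_c = 0 \quad \text{a.e.}
\end{equation}

First we replace $\mu$ by a measure with finite support, using a counting argument of the Garden of Eden type. The derivative of $u_c$ is a locally finite sum $\sum \nu_s \delta_s$ with $\nu_s = \pm 1$. Let $E$ be the set of its atoms in $[-M, M]$, and let $H$ be the subgroup of $\R$ generated by $E$, $1$ and $\sqrt{2}$. This group is dense in $\R$ and isomorphic to some $\Z^r$. Let $\|h\|$ be the maximum norm on $H$ given by such an isomorphism.

For $\rho \in C_c^\infty(0,1)$, the function $\kappa = \mu * \rho$ is supported in $[0, M]$ and satisfies $\kappa * u_c' = 0$. In particular,
\begin{equation} \label{eq:discrete}
  \sum_{s \in E} \nu_s\, \kappa(h - s) = 0, \qquad h \in H \cap [0, M].
\end{equation}
The values of $\kappa$ at finitely many points $t_1 < \ldots < t_l$ of $(0, 1)$ can be prescribed arbitrarily by the choice of $\rho$. Otherwise a nontrivial combination $\sum \lambda_j \mu(t_j - t)$ would vanish for $t \in (0,1)$. Taking $t$ slightly below the largest $t_j$ with $\lambda_j \ne 0$, we would contradict $\min \supp \mu = 0$.

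Cover $[0, M]$ by intervals $h_j + (0,1)$, $j = 1, \ldots, J$, with $h_j \in H$. Choose a positive integer $w$ not less than all $\|h_j\|$ and all $\|s - s'\|$, $s, s' \in E$. Let $n(k)$ and $n_0(k)$ be the numbers of points $h \in H$ with $\|h\| \le k$ in $[0, M]$ and in $(0, 1)$, respectively. Then $n(k) \le J n_0(k + w)$. Since $1 \le n(k) \le (2k+1)^r$, there is $k$ with $n(k + 2w) < (1 + 1/J)\, n(k)$. For this $k$,
\begin{equation*}
  n(k + 2w) - n(k + w) < n(k)/J \le n_0(k + w).
\end{equation*}
So we can choose $\rho$ such that $\kappa(h) = 0$ for $k + w < \|h\| \le k + 2w$, while the measure
\begin{equation*}
  \kappa_0 := \sum_{\|h\| \le k + w} \kappa(h) \delta_h
\end{equation*}
is nonzero.

The points $h - s$ occurring in one equation~\eqref{eq:discrete} either all have norm at most $k + 2w$ or all have norm greater than $k + w$. In both cases the equation remains true for the masses of $\kappa_0$. All atoms of $\kappa_0 * u_c'$ in $[0, M]$ belong to $H$, so $\kappa_0 * u_c' = 0$ there. Thus $\kappa_0 * u_c$ is a.e.\ constant on $[0, M]$. Since $\mu * 1 = 0$, property (U) shows that it is a.e.\ constant on $\R$. Hence $\kappa_1 * u_c = 0$ a.e., where $\kappa_1 := (\delta_1 - \delta_0) * \kappa_0 \ne 0$.

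Kari and Szabados~\cite[Corollary 12]{KS20} proved the following. If a function on $\Z^r$ takes finitely many integer values and is annihilated by convolution with a nonzero finitely supported function, then it is annihilated by a product of difference operators with nonzero steps in $\Z^r$. Choose $t_0$ such that $t_0 + H$ misses the countable set $\sigma^{-1}(c)$. Then $u_c$ is continuous at all points of $t_0 + H$, so $\kappa_1$ annihilates the function $h \mapsto u_c(t_0 + h)$ on $H$. We obtain the equality in~\eqref{eq:differences} on the dense set $t_0 + H$. Its left-hand side is locally constant off a locally finite set, so~\eqref{eq:differences} follows.

\medskip
8. By~\eqref{eq:series}, the identity~\eqref{eq:differences} means that each frequency $\xi$ of $u_c$ satisfies $\xi T_j \in 2\pi\Z$ for some $j$. As $u_c$ is not a.e.\ constant, we may delete those $T_j$ for which this happens for no nonzero frequency. The remaining $T_j$ lie in the countable set $\{2\pi l/\xi : l \in \Z,\ \xi \in \Lambda \setminus \{0\}\}$. Hence there is one operator $\mathcal{D} = \Delta_{T_1} \cdots \Delta_{T_n}$ for which the Borel set
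\begin{equation*}
  Y := \{c \in (\alpha, \beta) : \mathcal{D} u_c = 0 \text{ a.e.}\}
\end{equation*}
has positive measure. Put $g_0(y) := |Y \cap (-\infty, y)|$ and
\begin{equation*}
  \sigma_0 := g_0(\sigma) = \int_Y u_c\,dc.
\end{equation*}
This function is bounded, continuous and nonconstant, and $\mathcal{D} \sigma_0 = 0$ by Fubini's theorem.

Laczkovich and R\'ev\'esz~\cite{LR89} proved that every bounded continuous solution of $\Delta_{T_1} \cdots \Delta_{T_n} f = 0$ on $\R$ is a sum of continuous functions with periods $T_1, \ldots, T_n$. So $\sigma_0$ is uniformly continuous. It also satisfies~\eqref{eq:mu}, and hence by Step~6 it has a period $T$.

Finally, choose $y_- < y_+$ with $g_0(\alpha) < g_0(y_-) < g_0(y_+) < g_0(\beta)$. The sets $\{\sigma_0 < g_0(y_-)\}$ and $\{\sigma_0 > g_0(y_+)\}$ are nonempty, open and $T$-periodic. Since $g_0$ is nondecreasing, $\sigma < y_-$ on the first and $\sigma > y_+$ on the second. Thus~\eqref{eq:gaps} holds, and $\sigma$ is periodic by Step~4. Both theorems are proved.
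\end{proof}

\begin{remark} \label{rem:examples}
A continuous sigmoidal function is not mean-periodic. Otherwise, as in Step~2, $\sigma * F_1$ would be a trigonometric polynomial with limits $0$ and $1$ at infinity. The functions ReLU, softplus and GELU are not mean-periodic either, because for them $\Delta_1 \sigma$ is sigmoidal. For all these activation functions the weights of both hidden layers can therefore be fixed.

The first part of Theorem~\ref{thm:main} also covers $e^t$, $\sin t + \sin \sqrt{2}\,t$ and $t + \sin t$, whose translates span finite-dimensional spaces. For $t + \sin t$ and $d \ge 2$ one cannot take all $c_{pq} = 1$, since the networks would be invariant under the shift $(2\pi, -2\pi, 0, \ldots, 0)$.
\end{remark}

\begin{remark} \label{rem:jump}
The theorem of~\cite{LLPS93} allows jump discontinuities, but Theorem~\ref{thm:main} does not. Adapting~\cite[Example 17]{KS20}, put
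\begin{equation*}
  \sigma(t) := \{t\} + \{\sqrt{2}\,t\} - \{(1 + \sqrt{2})\,t\},
\end{equation*}
where $\{t\}$ is the fractional part. This function takes only the values $0$ and $1$ and has finitely many jumps on each compact interval. It is not periodic, as it has the frequencies $2\pi$ and $2\pi\sqrt{2}$. So its translates separate the points of $\R$. However, every $g(\sigma)$ is an affine function of $\sigma$. Hence $\Delta_1 \Delta_{1/\sqrt{2}} \Delta_{1/(1+\sqrt{2})}$, acting in $x_1$, annihilates every network~\eqref{eq:model}, and $x_1^3$ cannot be approximated on $[0,3]^d$.
\end{remark}

\begin{remark} \label{rem:box}
A periodic $\sigma$ may still give density on a particular box. \emph{If $\sigma$ is real analytic with least period $T > 0$, then the networks~\eqref{eq:model} are dense in $C([a,b]^d)$ if and only if $b - a < T$.} Necessity is clear. For sufficiency, suppose that for infinitely many integers $n$ the $n$-th Fourier coefficients of all powers of $\sigma$ vanish. The same then holds for every $u_c$. If $t_1, \ldots, t_l$ are the jumps of $u_c$ in one period, we get $\sum_j \pm e^{-2\pi i n t_j / T} = 0$ for infinitely many $n$. By the Skolem--Mahler--Lech theorem~\cite{L53}, this requires $(t_j - t_k)/T$ to be rational for some $j \ne k$. So for one rational $r \in (0,1)$ the equation $\sigma(t + rT) = \sigma(t)$ has uncountably many solutions. By analyticity $rT$ is a period, a contradiction.

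Consequently, if $b - a < T$, a measure on $[a,b]$ that annihilates all translates of all powers of $\sigma$ has only finitely many nonzero Fourier coefficients on $\R / T\Z$. It vanishes on an arc, and hence it is zero. The argument of Step~1 now gives density.

For $C^\infty$ functions no such criterion holds. Let $n \ge 2$, let $\psi \ge 0$ be a nonzero function in $C_c^\infty(0, 1/2)$, and put $\sigma := \sigma_1 - \sigma_2$, where
\begin{equation*}
  \sigma_1(t) := \sum_{j \in \Z} \psi(n^3 t - j n^2), \qquad \sigma_2(t) := \sum_{j \in \Z} \psi\bigl(n^3 t - j(n^2 + 1) - \tfrac12\bigr).
\end{equation*}
These functions have disjoint supports and least periods $T_1 = 1/n$ and $T_2 = (n^2+1)/n^3$. So the least period of $\sigma$ is $n + 1/n$. But $g(\sigma) = g(\sigma_1) + g(-\sigma_2) - g(0)$ is annihilated by $\Delta_{T_1} \Delta_{T_2}$ for every $g$. Thus density already fails on a box with side $3/n$.
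\end{remark}

\begin{remark}
We have not proved Theorem~\ref{thm:main} for all continuous functions. The case left open is that of a bounded mean-periodic $\sigma$ that is neither uniformly continuous nor locally of bounded variation. We know of no counterexample in this class.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CWW26} Z. Cheng, L.-L. Wang and Z. Wang, \emph{Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity}, arXiv:2609.35628.

\bibitem{C89} G. Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems \textbf{2} (1989), 303--314.

\bibitem{GI18a} N. J. Guliyev and V. E. Ismailov, \emph{On the approximation by single hidden layer feedforward neural networks with fixed weights}, Neural Networks \textbf{98} (2018), 296--304.

\bibitem{GI18b} N. J. Guliyev and V. E. Ismailov, \emph{Approximation capability of two hidden layer feedforward neural networks with fixed weights}, Neurocomputing \textbf{316} (2018), 262--269; arXiv:2101.09181.

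\bibitem{H90} L. H\"ormander, \emph{The analysis of linear partial differential operators I}, 2nd ed., Springer, 1990.

\bibitem{KS20} J. Kari and M. Szabados, \emph{An algebraic geometric approach to Nivat's conjecture}, Inform. and Comput. \textbf{271} (2020), 104481; numbering as in arXiv:1605.05929.

\bibitem{KL96} M. N. Kolountzakis and J. C. Lagarias, \emph{Structure of tilings of the line by a function}, Duke Math. J. \textbf{82} (1996), 653--678.

\bibitem{LR89} M. Laczkovich and Sz. Gy. R\'ev\'esz, \emph{Periodic decompositions of continuous functions}, Acta Math. Hungar. \textbf{54} (1989), 329--341.

\bibitem{L53} C. Lech, \emph{A note on recurring series}, Ark. Mat. \textbf{2} (1953), 417--421.

\bibitem{LM91} H. Leptin and D. M\"uller, \emph{Uniform partitions of unity on locally compact groups}, Adv. Math. \textbf{90} (1991), 1--14.

\bibitem{LLPS93} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks \textbf{6} (1993), 861--867.

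\bibitem{LO15} N. Lev and A. Olevskii, \emph{Quasicrystals and Poisson's summation formula}, Invent. Math. \textbf{200} (2015), 585--606.

\bibitem{LP93} V. Ya. Lin and A. Pinkus, \emph{Fundamentality of ridge functions}, J. Approx. Theory \textbf{75} (1993), 295--311.

\bibitem{MP99} V. Maiorov and A. Pinkus, \emph{Lower bounds for approximation by MLP neural networks}, Neurocomputing \textbf{25} (1999), 81--91.

\bibitem{P99} A. Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numer. \textbf{8} (1999), 143--195.

\bibitem{S47} L. Schwartz, \emph{Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques}, Ann. of Math. \textbf{48} (1947), 857--929.

\bibitem{W25} E. Williams et al., \emph{Expressivity of neural networks with random weights and learned biases}, International Conference on Learning Representations, 2025.

\bibitem{Y21} D. Yarotsky, \emph{Elementary superexpressive activations}, International Conference on Machine Learning, 2021.

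\bibitem{ZSY22} S. Zhang, Z. Shen and H. Yang, \emph{Deep network approximation: achieving arbitrary accuracy with fixed number of neurons}, J. Mach. Learn. Res. \textbf{23} (2022).

\end{thebibliography}

\end{document}
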